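# A Square-Root Law for Weighted A\*'s Suboptimality on Random Unit-Cost Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted A\* (wA\*) with weight $W$ returns a solution whose cost $C$ is at most $W$ times the optimal cost $C^*$. In the experiments of Holte et al. (2019), $C/C^*$ seldom exceeded $\sqrt W$. We prove a square-root law for random search trees. The trees have unit costs, at most $b$ children per node, and an integer heuristic that changes by at most 1 along an edge. Nodes draw their children's heuristic changes independently from one distribution. This distribution is arbitrary, except that the tree must be supercritical and $C^*$ must grow linearly with the start state's heuristic value. As that value grows, $C/C^*$ converges to a constant on almost every infinite tree. For fixed $b\ge2$, the supremum of this constant over all distributions is $\Theta(\sqrt W/\log W)$. If every edge must change the heuristic, it is $\Theta(W^{1/3})$.

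## 1 Introduction

wA\* (Pohl 1970) expands nodes in order of $f^W=g+Wh$. With an admissible heuristic it guarantees $C/C^*\le W$, and in the worst case nothing better is true. Its usual behavior is very different. Korf (1993) noticed that solution cost grows slowly with $W$ in the 15-puzzle. Holte et al. (2019) confirmed this on hundreds of planning problems, and reported that nearly all their measurements lay below $\sqrt W$. They also derived a bound that can be evaluated once a search has ended, but it does not say why $C/C^*$ should be small, or why a square root should appear.

This paper proves such a law for homogeneous random trees with unit costs, bounded branching, and integer heuristics that change by at most 1 per edge (Sections 2 and 3). Suppose the heuristic underestimates long distances by a factor $W_0$. If $W\le W_0$, wA\* is asymptotically optimal. Otherwise two bounds hold in the limit.

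- $C/C^*\le W/W_0$, because part of the weight only compensates for the underestimate (Section 4).
- $C/C^*=O(W_0/\log^2(eW_0))$, however large $W$ is (Section 5 and Appendix A).

The first bound is strong for inaccurate heuristics and the second for accurate ones. Their geometric mean is $O(\sqrt W)$. The second bound is the main difficulty, since it must hold uniformly over all distributions. Section 6 shows that the resulting bounds in $W$ are tight.

Probabilistic analyses of heuristic search have mainly concerned running time, for A\* (Huyn, Dechter, and Pearl 1980), for greedy best-first search (Asai 2026), and for finding near-optimal paths (Karp and Pearl 1983; Pemantle 2009). The closest work is by Aldous (1992). He showed that best-first search on a binary tree with random edge weights improves its best value at a linear rate per expansion. Our Section 4 uses the "good node" argument from this line of work (see Pemantle 2009, Proposition 3.1). Solution cost, however, depends on the progress per edge of the returned path, and we know of no earlier distribution-free bound on that progress beyond what the weight itself gives.

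## 2 Preliminaries

A *model* is a probability distribution on lists $(\delta_1,\dots,\delta_k)$ with $0\le k\le b$ and $\delta_i\in\{-1,0,1\}$. The entries of a list may be dependent. Each node $v$ independently draws a list and receives $k$ children, with heights $h(v)+\delta_i$. We call these *down*, *flat* and *up* children. The root has height $0$, and $g(v)$ is the depth of $v$.

In *instance $n$*, the heuristic is $n+h(v)$, and the first node of height $-n$ on any path is a goal. The heuristic is consistent, and its value at the start is $n$. Describing a search space by the distribution of children's heuristic values is familiar from Zahavi et al. (2008). Here the distribution of the changes is the same everywhere.

Let $d$, $m$ and $u$ be the expected numbers of down, flat and up children. We require of every model that

$$d+m+u>1\qquad\text{and}\qquad \varepsilon:=\inf_{\lambda>0}\frac{\ln(de^{\lambda}+m+ue^{-\lambda})}{\lambda}>0 .$$

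The first condition makes the tree infinite with positive probability. The second says that the best paths descend at positive speed $\varepsilon$ (Kingman 1975; Biggins 1977). It implies $d>0$ and $\varepsilon\le1$. We put $W_0=1/\varepsilon$.

Ties on Open are broken by a fixed lexicographic rule built from $g$-values, independent identically distributed random keys, and order of generation. Such a rule never inspects unexplored subtrees, and it orders the descendants of $v$ as a search started at $v$ would.

We write $x\lesssim y$ if $x\le Ky$ for a constant $K$ that depends only on $b$.

## 3 How Large Can $C/C^*$ Be on a Random Tree?

**Theorem 1.** *Fix a model, a tie-breaking rule, and $W\ge1$. Almost surely on the event that the tree is infinite, every instance is solvable, and as $n\to\infty$, $C^*/n\to W_0$ and $C/C^*$ tends to a constant $R$. If $W\le W_0$ then $R=1$. Otherwise*

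$$R\le \frac W{W_0}\qquad\text{and}\qquad R\lesssim\frac{W_0}{\ln^2(eW_0)} .$$

*In all cases $R\lesssim\sqrt W/\ln(eW)$. If $m=0$, then $R\lesssim\sqrt{W_0}$ and $R\lesssim W^{1/3}$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $W$ and every tie-breaking rule as above,*

1. *some model with $b=2$ has $R\ge c\sqrt W/\ln W$;*
2. *some model with $b=2$ and $m=0$ has $R\ge cW^{1/3}$.*

The condition $m=0$ says that every move changes the heuristic, as Manhattan Distance does in the sliding-tile puzzles. The models in Theorem 2 depend on $W$. They must, because Theorem 1 bounds $R$ independently of $W$ for each fixed model.

## 4 Why Does $C/C^*$ Converge?

Put $\eta=1/W$ and $\phi(v)=h(v)+\eta g(v)$. Since $f^W=W(n+\phi)$, we can study a single search that expands nodes in order of $\phi$ and ignores goals. In instance $n$, wA\* returns the first node of height $-n$ that this search selects.

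The *cluster* of $v$ consists of the descendants reached from $v$ by paths on which every node after $v$ has $\phi<\phi(v)$. After expanding $v$, the search expands nothing outside this cluster until the cluster is exhausted. Call $v$ *good* if its cluster is infinite, and let $G$ be the event that the root is good.

Borrowing a term from invasion percolation, we call an expanded good node an *outlet*. The search never leaves the subtree of an outlet, so all outlets lie on one path. A *block* is the sequence of expansions from one outlet up to the next. Let $T$ be the increase in $g$, and $\Delta$ the decrease in $h$, between these two outlets.

**Lemma 3.** *Let $W>W_0$. Then $\mathbb P(G)>0$, and almost every infinite tree has infinitely many outlets. The blocks are independent, and each is distributed as the first block under $\mathbb P(\cdot\mid G)$. A block has finite expected size, and $0<\Delta-\eta T\le1$.*

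*Proof:* Choose $\eta<\eta'<\varepsilon$. By Cramér's theorem, the expected number of nodes at depth $k$ with $h\le-\eta'k$ grows exponentially, at rate

$$\inf_{\lambda\ge0}\,[\ln(de^\lambda+m+ue^{-\lambda})-\eta'\lambda]>0.$$

For large $k$, these nodes therefore start a supercritical branching process. So with positive probability $\phi\to-\infty$ along some path. The last maximizer of $\phi$ on that path is good. Hence $\mathbb P(G)>0$.

Starting at a fixed iteration, call the selected node a *trial*. If it is not good, then no node in its cluster is good, and the next trial is the node selected when the cluster is exhausted. Each trial is selected before its subtree is inspected, so it is good with probability $\mathbb P(G)$ given the past. Thus, unless Open becomes empty, a good node is eventually selected. The subtree of the first one is independent of the earlier history and has law $\mathbb P(\cdot\mid G)$.

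Apply this from the first iteration to obtain the first outlet. Next apply it from the second iteration. The event $G$ holds exactly when the good node so found exists and lies in the root's cluster, which is determined by the earlier history. Under $\mathbb P(\cdot\mid G)$, the search therefore starts afresh at the second outlet. This proves the claim about the distribution of the blocks.

The $j$th expansion exists and is an outlet with probability at least $\mathbb P(G)^2$. If the expected block size were infinite, the expected fraction of outlets would tend to 0. So it is finite.

Finally, $\phi$ strictly decreases from an outlet $o$ to the next outlet $o'$. On the path from a child of $o$ to $o'$, the last maximizer of $\phi$ is good, so it is $o'$. Hence $\phi(o')\ge\phi(o)-1$. ∎

For $W>W_0$, define the *speed* of wA\*'s path as $s=\mathbb E\Delta/\mathbb ET$. By Lemma 3,

$$\eta\le s\le\eta+1/\mathbb ET. \tag{1}$$

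The $k$th block has size $o(k)$. By the strong law of large numbers, all its nodes have $g=k\,\mathbb ET+o(k)$ and $h=-k\,\mathbb E\Delta+o(k)$. Therefore $C/n\to1/s$.

For $\varepsilon'>\varepsilon$, the expected number of nodes at depth $k$ with $h\le-\varepsilon'k$ decays exponentially. The Borel–Cantelli lemma gives $\liminf C^*/n\ge W_0$.

Conversely, for any $W'>W_0$, Lemma 3 supplies an infinite path on which $h+g/W'$ is bounded above. It contains a goal of every instance, and up to that goal $g+W'(n+h)\le W'n+O(1)$. One of these nodes is always on Open, so $C^*\le C\le W'n+O(1)$ for every $W\le W'$. Letting $W'\downarrow W_0$, we obtain $C^*/n\to W_0$ and

$$R=1\quad(W\le W_0),\qquad R=\varepsilon/s\le W/W_0\quad(W>W_0). \tag{2}$$

This also determines the accuracy of Holte et al.'s post hoc bound $CW/(F+(W-1)g_{min})$. Here $F$ is the largest $f^W$-value selected, and $g_{min}$ is the least $g$-value on Open at that iteration. For $W>W_0$ that iteration comes no later than the first outlet, so the denominator is $Wn+O(1)$. In the limit, the bound exceeds $C/C^*$ by exactly the factor $W_0$.

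## 5 Why Can't wA\*'s Path Descend Slowly?

The remaining claims of Theorem 1 follow from a lower bound on $s$ that does not involve $W$.

**Theorem 4.** *For every model and every $W>W_0$, $s\gtrsim\varepsilon^2\ln^2(e/\varepsilon)$. If $m=0$, then $s\gtrsim\varepsilon^{3/2}$.*

Indeed, (2) then gives $R\lesssim W_0/\ln^2(eW_0)$. If $W_0\le W^{1/4}$, this is $\lesssim\sqrt W/\ln(eW)$. Otherwise, multiplying by $R\le W/W_0$ gives $R^2\lesssim W/\ln^2(eW)$. If $m=0$, we get $R^2\lesssim W_0$ and hence $R^3\lesssim W$.

To prove Theorem 4, we follow the best alternative that the search has left behind. It places a ceiling on $\phi$, and the ceiling drops whenever a node has two children that both lead to better paths. Apart from these drops, the distance to the ceiling evolves according to a linear operator. This section shows that every departure from linear behavior can be charged to the descent of wA\*'s path. Appendix A shows that the departures cannot all be small. Throughout, $W>W_0$.

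Let $A(v)$ be the minimum, over infinite paths starting at $v$, of the supremum of $\phi$ on the path. The minimum is attained because branching is bounded, and we set $A(v)=\infty$ if there is no such path. This is the high-water mark of Wilt and Ruml (2014), applied to $\phi$. An unexpanded node of a minimizing path is always on Open once $v$ has been generated. Therefore:

> (∗) After $v$ is generated, no node with $\phi>A(v)$ is expanded.

We use the following quantities:

- $\theta(y)=\mathbb P(A(\mathrm{root})<y)$ and $\theta^+(y)=\mathbb P(A(\mathrm{root})\le y)$.
- $V_i=A(x_i)-\phi(v)$ for the children $x_i$ of a node $v$. The two smallest values are $V_{(1)}\le V_{(2)}$, taken to be $\infty$ if missing. For $y>0$, $\theta(y)=\mathbb P(V_{(1)}<y)$.
- The *ceiling* $B(v)$, which is the minimum of $0$ and the $A$-values of all siblings of $v$ and of its ancestors.
- The *slack* $Y(v)=B(v)-\phi(v)$.
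- The set $\mathcal E$, consisting of the root and the expanded nodes of its cluster.

On $G$, let $v_0,v_1,\dots$ be the path through the outlets. The statement "$v$ is on the path" includes the assertion that $G$ holds.

**Lemma 5.** *Let $v\in\mathcal E$.*

*(a) $Y(v)\ge0$. If $v$ is on the path, then $A(v)\le B(v)$.*

*(b) If $V_{(1)}<Y(v)$, then $v$ is on the path.*

*(c) Every child $x$ of $v$ with $Y(x)>0$ is in $\mathcal E$.*

*Proof:* Part (a) follows from (∗), applied to the siblings that define $B(v)$.

For the other parts, we first prove a claim. *Suppose $G$ holds, $x$ is generated, and all nodes expanded afterwards have $\phi\le c$, where $c<B(x)$. Then $x$ is on the path.*

If not, let $v_j$ be the first path node that is not an ancestor of $x$. Then $A(v_j)\ge B(x)>c$, so $\phi(v_k)>c$ for some $k\ge j$. All such $v_k$ are expanded before $x$ is generated. When the last one is selected, an ancestor of $x$ is on Open, with $\phi\ge\phi(v_k)>c$. From then on, Open always contains a path node with $\phi\le c$. The ancestor is never expanded, which is a contradiction.

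In (b), if $Y(v)=0$, then $v$ is good, so $G$ holds and $v$ is an outlet. If $Y(v)>0$, then $A(v)<B(v)\le0$. So $G$ holds, and the claim applies with $c=A(v)$.

In (c), $x$ lies in the root's cluster. If $x$ were never expanded, $G$ would hold, and the claim with $c=\phi(x)$ would put $x$ on the path. But all path nodes are expanded. ∎

Let $\mathcal F_v$ record all random choices except those made by $v$ and its descendants. It determines $Y(v)$ and whether $v\in\mathcal E$. Let $p(v)$ be the probability that $v$ is on the path, given $\mathcal F_v$. By Lemma 5,

$$\theta(Y)\le p\le\theta^+(Y)\quad\text{on }\mathcal E. \tag{3}$$

For a depth $N\ge1$ and a function $\psi$ of nodes, define

$$\langle\psi\rangle=\frac{1}{N\,\mathbb P(G)}\;\mathbb E\sum_{v\in\mathcal E,\ g(v)<N}\psi(v),\qquad s_N=\frac{\mathbb E[-h(v_N)\mid G]}{N}.$$

Then $\langle p\rangle=1$, and $s_N\to s$ by Section 4 and bounded convergence.

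Put $a=1-m$. The linear operator mentioned above is

$$LU(y)=d\,U(y+1)-a\,U(y)+u\,U(y-1).$$

Let $\omega$ be a measure on $\mathbb R$ with period 1 and finite mass $|\omega|$ per period. Call $U$ *$\omega$-controlled* if $U(y)=0$ for $y\le0$ and

$$|U(y)-U(y')|\le\int_{[y',y)}\theta^+\,d\omega\qquad\text{for all } y'<y.$$

We need two such measures. One is Lebesgue measure. The other, $\omega_0$, is the sum of all integer translates of $d\theta/\theta^+$. Its mass per period is

$$Z=\int_{[0,\infty)}\frac{d\theta}{\theta^+}\le1+\ln\frac1{\theta^+(0)}, \tag{4}$$

which is finite because $\theta^+(0)\ge\mathbb P(G)$. The function $\theta$ is $\omega_0$-controlled.

**Lemma 6.**

*(a) If $U$ is $\omega$-controlled, then $\langle LU(Y-\eta)\rangle\le b|\omega|s_N$.*

*(b) $\langle p\,\omega_0[Y-\eta,Y]\rangle\le4Zs_N$ and $\langle\theta(Y-\eta)\rangle\ge1-4Zs_N$.*

*(c) $\langle\mathbb P(V_{(2)}<Y-1\mid\mathcal F_v)\rangle\le s_N$ and $\langle\mathbb P(G)\rangle\le s_N$.*

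*Proof:* On $G$, put $H_t=B(v_t)-\eta t=h(v_t)+Y(v_t)$. Then $H_0=0$, $H_{t+1}\le H_t-\eta$, and $H_N\ge h(v_N)$.

(a) Fix $v\in\mathcal E$ at depth $t$, condition on $\mathcal F_v$, and let $y=Y(v)$. Child $x_i$ has slack $y_i-\eta-\delta_i$, where $y_i$ is the minimum of $y$ and the $V_j$ with $j\ne i$. If every $y_i$ were equal to $y$, the expected sum of $U$ over the children's slacks would be $LU(y-\eta)+U(y-\eta)$.

Given the list drawn by $v$ and the other $V_j$, the probability that $V_i\le z+\eta$ is $\theta^+(z-\delta_i)$. Since $\omega$ is periodic,

$$\begin{aligned}
\mathbb E\sum_i|U(y-\eta-\delta_i)-U(y_i-\eta-\delta_i)|
&\le\mathbb E\sum_i\int_{[y_i-\eta,\,y-\eta)}\mathbf 1\{V_i\le z+\eta\}\,d\omega(z)\\
&\le b\,\mathbb E\,\omega[V_{(2)}-\eta,\ y-\eta).
\end{aligned}$$

The second step holds because a point $z$ is counted only when two of the $V_j$ are at most $z+\eta$.

If the last interval is nonempty, then $v=v_t$ by Lemma 5(b). Every $y_i$ is at most $V_{(2)}$, so the translate of that interval by the integer $h(v)$ lies in $[H_{t+1},H_t-\eta)$. Also, by (3),

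$$|U(y)-U(y-\eta)|\le\theta(y)\,\omega[y-\eta,y)\le p\,\omega[y-\eta,y).$$

Together these give

$$LU(y-\eta)\le\mathbb E\sum_iU(Y(x_i))-U(y)+b\,\mathbb E\big[\mathbf 1\{v=v_t\}\,\omega[H_{t+1},H_t)\big].$$

Sum over $v\in\mathcal E$ of depth less than $N$, and take expectations. Children outside $\mathcal E$ contribute 0 by Lemma 5(c), and $U(Y(\mathrm{root}))=0$. So the first two terms telescope to the sum of $U(Y)$ over the nodes of $\mathcal E$ at depth $N$. Since $U(Y)\le p\,\omega[0,Y)$, this sum has expectation at most $\mathbb E[\omega[h(v_N),H_N);G]$. The total is therefore at most $b\,\mathbb E[\omega[h(v_N),0);G]$, which proves (a).

(b) The intervals $[H_t-\eta,H_t]$ with $t<N$ lie in $[h(v_N),0]$ and cover each point at most twice. Since $h(v_N)\le-1$, their total $\omega_0$-measure is at most $4Z|h(v_N)|$. This proves the first inequality. The second follows from

$$p-\theta(Y-\eta)\le p\Big(1-\frac{\theta(Y-\eta)}{\theta^+(Y)}\Big)\le p\,\omega_0[Y-\eta,Y].$$

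(c) If $V_{(2)}<Y-1$, then $v=v_t$ and $H_t-H_{t+1}>1$. This happens at most $|h(v_N)|$ times. Next, each $v\in\mathcal E$ is good with probability $\mathbb P(G)$ given $\mathcal F_v$. Hence

$$\langle\mathbb P(G)\rangle=\tfrac1N\,\mathbb E[\text{number of outlets of depth less than }N\mid G]. \tag{5}$$

These outlets have distinct heights in $(h(v_N),0]$. ∎

## 6 Are the Bounds Tight?

We now prove Theorem 2. In both constructions $W$ is large, and we show that outlets are far apart.

**Part 1. Models with flat children.** Let $x=2/W$. Every node has one flat child and one other child, which is down with probability $x$ and up otherwise. The argument of the logarithm that defines $\varepsilon$ is at least $1+2\sqrt{x(1-x)}$ and at least $xe^\lambda$. Using the first bound for $\lambda\le2\ln(1/x)$ and the second for larger $\lambda$ gives $\varepsilon\gtrsim1/(\sqrt W\ln W)$. In particular $W>W_0$.

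Consider the path that takes a down child whenever there is one, and the flat child otherwise. On it, $\phi$ is a random walk with mean step $-x/2$. Mark the times at which $\phi$ exceeds all its later values. Between consecutive marks $\phi$ falls by at most 1, so marks have density at least $x/2$. Marked nodes are good, and the ergodic theorem gives $\mathbb P(G)\ge x/2$.

On $G$, the root has a down child $x_0$. Let $x_{i+1}$ be the flat child of $x_i$, and let $I$ be the first $i$ for which $x_i$ has a down child. The up children of the $x_i$ are outside the root's cluster, and a good node needs a down child. Hence $T>I$. For $j=\lfloor1/(4x)\rfloor$,

$$\mathbb P(I<j\mid G)\le jx^2/\mathbb P(G)\le\tfrac12 .$$

So $\mathbb ET\ge1/(8x)$. By (1), $s\le17/W$, and by (2), $R\gtrsim\sqrt W/\ln W$.

**Part 2. Models without flat children.** Let $\tau=W^{-1/3}$, so that $\eta=\tau^3$. Define

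$$c_\pm=\frac{\sin(\tau(1\pm\eta))}{\sin2\tau},\qquad d=c_+e^{-(1-\eta)},\qquad u=c_-e^{1+\eta}.$$

Then $c_++c_-=1+O(\tau^2)$, $c_+-c_-=O(\eta)$, and $d+u\to\cosh1\in(\frac32,2)$. Give each node two independent slots. Each holds a down child with probability $d/2$, an up child with probability $u/2$, and otherwise nothing.

We have $de^\lambda+ue^{-\lambda}\ge2\sqrt{du}=1+\tau^2/2+O(\tau^3)$, and $de^\lambda\ge e^{\lambda/2}$ for $\lambda\ge4$. Hence $\varepsilon\gtrsim\tau^2$ and $W>W_0$. By (1) and (2), it suffices to show that $1/\mathbb ET\lesssim\tau^3$.

The parameters were chosen so that the operator

$$MU(y)=d\,U(y+1-\eta)+u\,U(y-1-\eta)$$

fixes $e^{(1+i\tau)y}$. Such oscillating solutions, and the time scale $\varepsilon^{-3/2}$, are familiar from branching processes with an absorbing barrier (Kesten 1978; Aldous 1998; Pemantle 2009).

Put $\theta_0=\theta^+(0)$ and $\Phi(y)=e^y\sin(\tau(y+2))$, and let $0<x\le3/(2\tau)$. Run a walk from 0 that moves from $y$ to $y+1-\eta$ with probability $d\,\Phi(y+1-\eta)/\Phi(y)$, and otherwise to $y-1-\eta$. Stop it when it leaves $[0,x)$, which it does almost surely. A union bound gives $\theta^+\le M\theta^+$, so $\theta^+/\Phi$ is a bounded submartingale along the walk. It vanishes if the walk exits below 0. Thus $\theta_0/\Phi(0)\le\sup_{[x,x+1)}\theta^+/\Phi$, and so

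$$\theta(x+1)\gtrsim\theta_0\,xe^x\quad\text{for }0<x\le\tfrac3{2\tau}.\qquad\text{In particular, }\ \theta_0\lesssim e^{-3/(2\tau)}. \tag{6}$$

Fix a smooth function $\chi$ equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. Let $\Psi(y)=e^y\cos(\tau y)\chi(\tau y)$. The function $M\Psi-\Psi$ vanishes outside $[\frac1{2\tau}-2,\frac1\tau+2]$. Inside this interval it is $O(\tau^2e^y)$, by Taylor's theorem and the estimates on $c_\pm$. By (6), $\theta_0|M\Psi-\Psi|\lesssim\tau^3\theta$.

Define $U(y)=\theta_0(\Psi(y)-\frac18)$ for $y\ge0$, and $U(y)=0$ for $y<0$. Then

$$\frac{(U-MU)(y)}{\theta_0}=\begin{cases}(\Psi-M\Psi)(y)+(d+u-1)/8,& y\ge1+\eta,\\ u\Psi(y-1-\eta)-(1-d)/8,&0\le y<1+\eta.\end{cases}$$

In both cases $(U-MU)(y)\ge\theta_0/16-O(\tau^3)\theta(y)$.

Let $v\in\mathcal E$. Its children $x_i$ have slacks $Y(v)-\eta-\delta_i$ unless $V_{(1)}<Y(v)$. That event has probability at most $p(v)$, by Lemma 5(b). By (6), $\sup|U|\lesssim e^{-1/(2\tau)}\lesssim\tau^3$. Therefore

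$$U(Y(v))-\mathbb E\Big[\sum_iU(Y(x_i))\,\Big|\,\mathcal F_v\Big]\ge\frac{\theta_0}{16}-O(\tau^3)\,p(v).$$

Sum over $v\in\mathcal E$ of depth less than $N$. Children outside $\mathcal E$ have $Y\le0$ and hence $U(Y)\ge0$. The expected number of nodes of $\mathcal E$ at depth $N$ is at most $1/\mathbb P(G)$, since at most one of them is good. After telescoping, the expected left side is thus bounded above independently of $N$.

It follows that $\limsup_N\langle\theta_0\rangle\lesssim\tau^3$. But $\theta_0\ge\mathbb P(G)$, and $\langle\mathbb P(G)\rangle\to1/\mathbb ET$ by (5). So $1/\mathbb ET\lesssim\tau^3$. ∎

## 7 Conclusions

On the random trees of Section 2, the largest limiting suboptimality of wA\* has order $\sqrt W/\log W$, and order $W^{1/3}$ when there are no flat edges. An inaccurate heuristic uses up much of the weight, while an accurate one keeps the returned path short at every weight.

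The assumptions matter. Consider a binary tree in which each edge independently lowers the heuristic by 1 with probability $1/W$, and by the fractional amount $2/W$ otherwise. There wA\* never backtracks, and it descends by at most $4/W$ per edge on average. The optimal speed, given by the same Kingman–Biggins formula, is of order at least $1/\log W$. So the law fails without integer heuristic values.

Real search spaces also have transpositions, and their heuristic statistics vary from place to place. We do not claim that the benchmarks of Holte et al. satisfy our assumptions, and our results give neither the constant 1 in front of $\sqrt W$ nor a rate of convergence in $n$. They show that a square-root law follows from these structural assumptions alone, with no further information about the heuristic.

## Appendix A. The speed of wA\*'s path is at least of order $\varepsilon^2\ln^2(e/\varepsilon)$

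This appendix proves Theorem 4. Since $s\ge\eta$, we may assume $\eta\le\frac12$. Put $\ell=\ln(e/\varepsilon)$.

Let $S$ be the shift $SU(y)=U(y-1)$, and let $Q(r)=d-ar+ur^2$. Then $SL=Q(S)$. Substituting $r=e^{-\lambda}$ in the definition of $\varepsilon$ gives

$$Q(r)\ge\varepsilon r\ln(1/r)\ge\varepsilon r(1-r)\qquad(0<r<1). \tag{7}$$

Let $\mathcal N(y)$ be the number of children with $V_i<y$, and let $D=L\theta$. For every $y$,

$$D(y-\eta)=\mathbb E\,\mathcal N(y)-\theta(y-\eta)\ge0. \tag{8}$$

A node has a down child with probability at least $d/b$, so

$$\theta^+(y)\ge(d/b)\,\theta^+(y+\tfrac12)\qquad(y\ge0). \tag{9}$$

When $u>0$, put $\sigma=\sqrt{du}$ and $\varrho=\sqrt{d/u}$. The *oscillatory case* is $0<a<2\sigma$. In this case $Q$ has roots $\zeta=\varrho e^{i\alpha}$ and $\bar\zeta$, where $\cos\alpha=a/(2\sigma)$ and $0<\alpha<\pi/2$. We write

$$\Lambda=2\sigma-a,\qquad J=\operatorname{Im}\zeta,\qquad\beta=|1-\zeta|\ge J.$$

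From $\Lambda=2u\varrho(1-\cos\alpha)$ we get

$$uJ^2\le\Lambda\varrho=Q(\varrho)=u|\varrho-\zeta|^2\le2uJ^2,\qquad\Lambda/u\le2J. \tag{10}$$

Also $Q(r)=u(r-\varrho)^2+\Lambda r$. For any complex function $\xi$, the triangle inequality therefore gives a discrete form of Kato's inequality:

$$Q(S)|\xi|\ge\Lambda\,S|\xi|-u\,|(S-\bar\zeta)^2\xi|. \tag{11}$$

We will apply it to $w=(S-\zeta)\theta$ and to a smoothed version of $w$. Note that $|w|\ge J\theta$ and $u(S-\bar\zeta)w=Q(S)\theta=SD$.

**Lemma 7.**

*(a) If $a\le0$, then $s\gtrsim d$.*

*(b) If $d>u$, then $s\gtrsim d-u$.*

*(c) In the oscillatory case with $\varrho\le2$, $s\gtrsim uJ^3/\beta^2$.*

*Proof:* Suppose a measurable function $X$ satisfies

$$0\le X\le\theta\qquad\text{and}\qquad Q(S)X\ge\kappa(1-S)\theta .$$

Then $U(y)=\int_{-\infty}^yX$ is controlled by Lebesgue measure, and

$$LU(y-\eta)\ge\kappa\int_{y-\eta}^{y-\eta+1}\theta\ge\frac\kappa2\,\theta^+(y).$$

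By (3) and Lemma 6(a), $s\ge\kappa/(2b)$. It remains to find $X$. Power series in $S$ act by finite sums below, because all functions vanish on a left half-line.

(a) Take $X=\theta$ and $\kappa=d$.

(b) We have $Q(r)=Q(1)r+(1-r)(d-ur)$ and $Q(1)>0$. Take $\kappa=d-u$ and $X=\kappa(d-uS)^{-1}\theta$.

(c) For a power series $\Pi$, let $|\Pi|$ be the series of absolute values of its coefficients, and let $\|\Pi\|$ be their sum. Since $\theta$ is nondecreasing, $|\Pi(S)\theta|\le\|\Pi\|\theta$. Here $\beta\le3$. Put

$$q=1-\beta/3,\qquad\Pi(r)=\frac{1-q\bar\zeta}{1-qr},\qquad\tilde w=\Pi(S)w.$$

We have $|1-q\bar\zeta|\le4\beta/3$ and $\|(1-r)/(1-qr)\|=2$. Hence $\|\Pi\|\le4$, and both $(r-\zeta)\Pi$ and $(r-\bar\zeta)\Pi$ have norm at most $7\beta$. In particular $|\tilde w|\le7\beta\theta$.

Apply (11) to $\tilde w$, using $S|\tilde w|\ge\varrho|\tilde w|-|(S-\bar\zeta)\tilde w|$ and $u(S-\bar\zeta)\tilde w=\Pi(S)SD$. Since $D\ge0$,

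$$Q(S)|\tilde w|\ge\Lambda\varrho|\tilde w|-\Pi_1(S)SD,\qquad\text{where }\ \Pi_1=\frac\Lambda u|\Pi|+|(r-\bar\zeta)\Pi| .$$

By (10), $\|\Pi_1\|\le15\beta$. So $X_1=|\tilde w|+\Pi_1(S)\theta$ satisfies

$$0\le X_1\le22\beta\theta,\qquad Q(S)X_1\ge\Lambda\varrho|\tilde w|.$$

Next, $1-\Pi(r)=q(\bar\zeta-r)/(1-qr)$, which gives $w-\tilde w=-(q/u)(1-qS)^{-1}SD$. So $X_2=u^{-1}(1-qS)^{-1}\theta$ satisfies

$$0\le X_2\le\frac{3\theta}{u\beta},\qquad Q(S)X_2\ge|w-\tilde w|.$$

Finally,

$$(1-S)\theta=-\operatorname{Re}w-\frac{1-\operatorname{Re}\zeta}{J}\operatorname{Im}w\le\frac\beta J|w| .$$

The function $X_3=(\beta/J)\,(X_1/(\Lambda\varrho)+X_2)$ therefore has $Q(S)X_3\ge(1-S)\theta$. By (10) and $J\le\beta$, it is at most $25\beta^2\theta/(uJ^3)$. Take $\kappa=uJ^3/(25\beta^2)$ and $X=\kappa X_3$. ∎

Lemma 7 is too weak when down children are very rare. The next two lemmas handle that situation using $\omega_0$.

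**Lemma 8.** *If $\mu:=m-1\ge\sqrt d$, then $s\gtrsim\mu/\ln(eb/d)$.*

*Proof:* Since $L\theta\ge\mu\theta$, Lemma 6(a,b) gives $\mu(1-4Zs)\le bZs$. Hence $s\gtrsim\mu/Z$. If $\theta^+(\frac12)\ge\mu/b^2$, then (4) and (9) give $Z\lesssim\ln(eb/d)$, and we are done.

Otherwise, apply Bonferroni's inequality to the flat children. For $0\le y\le\frac12$,

$$\theta^+(y+\eta)\ge m\,\theta^+(y)\big(1-\tfrac b2\theta^+(y)\big)\ge(1+\mu/2)\,\theta^+(y).$$

Iterating from $y=0$ and using (9) gives $(1+\mu/2)^{\lfloor W/2\rfloor}\le b/d$. Hence $s\ge\eta\gtrsim\mu/\ln(eb/d)$. ∎

**Lemma 9.** *In the oscillatory case with $\varrho\le\varepsilon^{1/4}/e$, $s\gtrsim\varepsilon^2\ell^2$.*

*Proof:* By (7), $\Lambda=Q(\varrho)/\varrho\ge\varepsilon\ell/4$. We show that $s\gtrsim\Lambda^2$. Since $\Lambda\varrho=\Lambda\sigma/u\gtrsim\Lambda^2$ and $s\ge\eta$, we may assume $\eta\le\Lambda\varrho/16$, which also gives $\eta\le d/8$. Put $k=\lceil5\sqrt{\sigma/\Lambda}\,\rceil$.

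**Step 1. $\varrho Z\lesssim k$.** For $y>0$,

$$\mathbb E\,\mathcal N(y)-\theta(y)\le\mathbb E[\mathcal N(y)(\mathcal N(y)-1)]\le b^2\,\theta(y+1)\,\theta(y).$$

Suppose that $\theta(k+3)\le\Lambda/(4b^3)$. Since $\Lambda\le b$, (8) then gives

$$D(z)\le\tfrac\Lambda4\theta(z)+2\big(\theta(z+\eta)-\theta(z)\big)\qquad(0\le z\le k+1).$$

Integrating, the positive numbers $t_j=\int_j^{j+1}\theta$ satisfy

$$(d-2\eta)\,t_{j+1}+u\,t_{j-1}\le(a+\Lambda/4)\,t_j\qquad(1\le j\le k).$$

So the $k\times k$ matrix with $d-2\eta$ just above the diagonal, $u$ just below it, and zeros elsewhere has spectral radius at most $a+\Lambda/4$. But its spectral radius is

$$2\sqrt{u(d-2\eta)}\,\cos\frac\pi{k+1}\ \ge\ 2\sigma-\frac{4\eta}\varrho-\frac{\sigma\pi^2}{k^2}\ >\ 2\sigma-\frac{3\Lambda}4\ =\ a+\frac\Lambda4 .$$

This contradiction and (9) give $\theta^+(0)\ge(d/b)^{2k+6}\Lambda/(4b^3)$. Now $\Lambda\gtrsim\varepsilon$ and $d=\sigma^2/u\gtrsim\varepsilon^2$, so (4) gives $Z\lesssim k\ell$. The claim follows because $\varrho\ell\lesssim1$.

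**Step 2. $U=|w|-S\theta+4\varrho\theta$ is controlled by $7\varrho\,\omega_0$.** For $t,x\ge0$, let $\gamma(t,x)=|x-\zeta t|-x$, so that $U=\gamma(\theta,S\theta)+4\varrho\theta$. The function $\gamma$ is $\varrho$-Lipschitz in $t$ and satisfies $|\gamma|\le\varrho t$. It is convex and nonincreasing in $x$. Thus, for $0\le x'<x$,

$$0\le\gamma(t,x')-\gamma(t,x)\le2\varrho t\,(1-x'/x).$$

Let $y'<y$. Changing the second argument of $\gamma$ from $\theta(y'-1)$ to $\theta(y-1)$, with $t=\theta(y')$, changes $\gamma$ by at most $2\varrho\,\theta(y')\,\omega_0[y',y)$. Then changing the first argument changes it by at most $\varrho(\theta(y)-\theta(y'))$. The sum is at most $3\varrho\int_{[y',y)}\theta^+d\omega_0$, which proves the claim.

**Step 3. A lower bound on $LU$.** The bound $|\gamma|\le\varrho t$ gives the first inequality below. Applying (11) to $w$ gives $L|w|\ge\Lambda|w|-SD-\varrho D$, and hence the second:

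$$LU\ge3\varrho D-2a\varrho\theta,\qquad LU\ge\Lambda J\theta-2SD.$$

Let $v\in\mathcal E$, $y=Y(v)$ and $z=y-\eta$. If $D(z)\ge2\sigma\theta(z)$, the first inequality gives $LU(z)\ge2\sigma\varrho\,\theta(z)\ge\Lambda J\theta(z)$.

Otherwise $u\theta(z-1)\le D(z)+a\theta(z)\le4\sigma\theta(z)$, that is, $\theta(z-1)\le4\varrho\theta(z)$. Consequently

$$\theta(y-1)\le d\,\theta(z)+m\,\theta(z-1)+u\,\theta(z-2)\le5b\varrho\,\theta(z)\le5b\varrho\,p.$$

Note that $\mathbb P(V_{(1)}<y-1)\le\theta(y-1)+\mathbb P(G)$. By (8),

$$\begin{aligned}
D(z-1)&\le b\,\mathbb P(V_{(2)}<y-1)+\mathbb P(G)+\theta(y-1)-\theta(z-1)\\
&\le b\,\mathbb P(V_{(2)}<y-1)+\mathbb P(G)+5b\varrho\,p\,\omega_0[y-\eta,y].
\end{aligned}$$

In both cases, then, $LU(z)$ is at least $\Lambda J\theta(z)$ minus twice the last line.

**Step 4. Averaging.** Apply all three parts of Lemma 6 and let $N\to\infty$. This gives

$$\Lambda J(1-4Zs)\lesssim(1+\varrho Z)\,s.$$

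Since $\Lambda J\le b\varrho$, Step 1 yields $s\gtrsim\Lambda J/k$. By (10), $J\gtrsim\varrho\sqrt{\Lambda/\sigma}$, and $k\lesssim\sqrt{\sigma/\Lambda}$ because $\Lambda\le2\sigma$. Therefore $s\gtrsim\Lambda^2\varrho/\sigma=\Lambda^2/u\gtrsim\Lambda^2$. ∎

*Proof of Theorem 4:* There are three cases. Whenever we obtain $s\gtrsim\varepsilon$, both claims of the theorem follow.

**Case 1. $a\le0$.** Here $m\ge1$, so only the first claim is needed. Put $\mu=m-1$. Taking $r=\sqrt{d/b}/e$ in (7) gives

$$\varepsilon\ln(eb/d)\lesssim\sqrt d+\mu .$$

If $\mu\ge\sqrt d$, Lemma 8 gives $s\gtrsim\varepsilon$. Otherwise $d\gtrsim\varepsilon^2\ln^2(eb/d)$. Either $d\ge\varepsilon$ or $\ln(eb/d)\ge\ell$, so $d\gtrsim\varepsilon^2\ell^2$. Lemma 7(a) completes this case.

**Case 2. $a>0$ and $d\ge4u$.** By (7), $\varepsilon\lesssim Q(\frac12)\le d+u\lesssim d-u$. Lemma 7(b) gives $s\gtrsim\varepsilon$.

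**Case 3. $a>0$ and $d<4u$.** Now $\varrho<2$. If $a\ge2\sigma$, extend the notation by putting $\zeta=\varrho$, $J=0$ and $\beta=|1-\zeta|$. Whether or not the case is oscillatory, $Q(r)\le u|r-\zeta|^2$ for $r\ge0$, and $|\varrho-\zeta|\le\sqrt2J$.

By (7), $\varepsilon x(1-x)\le u(x+\beta)^2$ for $0<x<1$. This forces $\beta>0$, and $x=\beta/4$ then gives $\varepsilon\lesssim u\beta$.

**Case 3(a). $J\ge\beta/4$.** Lemma 7(c) gives $s\gtrsim u\beta\gtrsim\varepsilon$.

**Case 3(b). $J<\beta/4$ and $\varrho\ge1$.** Then $\varrho-1\ge\beta-\sqrt2J\ge\beta/2$. So $d-u=u(\varrho^2-1)\ge u\beta$, and Lemma 7(b) gives $s\gtrsim\varepsilon$.

**Case 3(c). $J<\beta/4$ and $\varrho<1$.** Then $1-\varrho\ge\beta/2$, and (7) gives $\varepsilon\varrho\beta/2\le Q(\varrho)\le2uJ^2$. In particular $J>0$, so the case is oscillatory. By Lemma 7(c),

$$s\gtrsim\frac{(\varepsilon\varrho)^{3/2}}{\sqrt{u\beta}}\gtrsim(\varepsilon\varrho)^{3/2}.$$

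If $m=0$, then $2\sigma>a=1$. So $\varrho=\sigma/u>1/(2b)$ and $s\gtrsim\varepsilon^{3/2}$.

For general $m$, if $\varrho>\varepsilon^{1/4}/e$, then $s\gtrsim\varepsilon^{15/8}\gtrsim\varepsilon^2\ell^2$. Otherwise Lemma 9 applies. ∎

## References

Aldous, D. 1992. Greedy search on the binary tree with random edge-weights. *Combinatorics, Probability and Computing* 1:281–293.

Aldous, D. 1998. A Metropolis-type optimization algorithm on the infinite tree. *Algorithmica* 22:388–412.

Asai, M. 2026. Expected-case behavior of greedy best first search. arXiv:2612.04456.

Biggins, J. D. 1977. Chernoff's theorem in the branching random walk. *Journal of Applied Probability* 14:630–636.

Holte, R. C.; Majadas, R.; Pozanco, A.; and Borrajo, D. 2019. Error analysis and correction for Weighted A\*'s suboptimality (extended version). arXiv:1905.11346.

Huyn, N.; Dechter, R.; and Pearl, J. 1980. Probabilistic analysis of the complexity of A\*. *Artificial Intelligence* 15:241–254.

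Karp, R. M., and Pearl, J. 1983. Searching for an optimal path in a tree with random costs. *Artificial Intelligence* 21:99–116.

Kesten, H. 1978. Branching Brownian motion with absorption. *Stochastic Processes and their Applications* 7:9–47.

Kingman, J. F. C. 1975. The first birth problem for an age-dependent branching process. *Annals of Probability* 3:790–801.

Korf, R. E. 1993. Linear-space best-first search. *Artificial Intelligence* 62:41–78.

Pemantle, R. 2009. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability* 19:1273–1291.

Pohl, I. 1970. Heuristic search viewed as path finding in a graph. *Artificial Intelligence* 1:193–204.

Wilt, C., and Ruml, W. 2014. Speedy versus greedy search. In *Proceedings of SoCS*.

Zahavi, U.; Felner, A.; Burch, N.; and Holte, R. C. 2008. Predicting the performance of IDA\* with conditional distributions. In *Proceedings of AAAI*.
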